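\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}_{\CC}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\op}{\mathrm{op}}

\title{Global Convergence of Splitting Descent with Complex Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting steepest descent grows a neural network by dividing neurons along an eigenvector of their splitting matrices. Each step is locally optimal, but the process can stop far from a global minimum. We show that this obstacle disappears for broad classes of targets when the weights are allowed to be complex. First, for exponential neurons and a generic teacher with up to $d(d+1)/2$ neurons in dimension $d$, every stationary network that cannot be improved by splitting has zero loss, whatever its width. Our main result is quantitative. On Gaussian inputs, splitting descent on the $\ell_1$-penalized square loss, with a two-dimensional search for the off-springs, learns in polynomial time every two-layer teacher with standard activations whose directions have bounded condition number. The same holds for random teachers whose width is any constant multiple of $d$. Output weights may have either sign, and the directions need not be close to orthogonal. For a ReLU teacher with $k$ neurons, the grown network can be pruned to a real ReLU network with $k+2$ neurons.
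\end{abstract}

\section{Introduction}

A network that grows during training has to decide where its next neuron should go. The classical answer is to add the neuron that correlates best with the residual \citep{barron,bach}. This converges to a global optimum, but finding that neuron is a non-convex problem which is NP-hard in general \citep{bach}. Liu, Wu and Wang \citep{liu} proposed \emph{splitting steepest descent} as a tractable alternative. New neurons are off-springs of old ones, and the best infinitesimal split is given by an eigenvector of a \emph{splitting matrix}. Their theory is local. It leaves open the question on which the value of the method depends: when does growth by splitting reach a global optimum, and how long does it take?

We answer this question for two-layer teachers with Gaussian inputs, after one change of viewpoint. We let the weights be complex. The splitting form of a holomorphic neuron changes sign when the direction $w$ is replaced by $iw$. Stability under splitting therefore bounds the splitting matrix from both sides, where for real weights it gives only one side. We combine this bound with an identity that tests the splitting matrices against the quadratic equations satisfied by the teacher's directions. This gives three results.

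\begin{enumerate}
\item If the teacher is a generic sum of at most $d(d+1)/2$ exponential neurons, the splitting rule of \citep{liu} has no spurious stable point at any width (Theorem~\ref{thm:exact}).
\item Let the teacher be $\sum_{j\le k}\varphi_j(v_j\cdot x)$, with unknown activations $\varphi_j$ and directions of bounded condition number, or with $k=O(d)$ random directions. Every approximately stable network is then nearly optimal (Theorem~\ref{thm:stable}), and Algorithm~\ref{alg:main} finds one with polynomially many samples and operations (Theorem~\ref{thm:main}).
\item For ReLU teachers, pruning the result recovers all $k$ directions and gives a real ReLU network with $k+2$ neurons (Corollary~\ref{cor:relu}).
\end{enumerate}

Algorithm~\ref{alg:main} is a variant of the method in \citep{liu}. It penalizes the output weights, starts from a fixed list of dormant neurons, takes finite steps, and also looks for off-springs in the span of two existing neurons. We make no claim about plain gradient descent, and no polynomial-time claim about splitting with real weights.

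\paragraph{Related Works}
The splitting matrix goes back to Fukumizu and Amari \citep{fukumizu}; see \citep{ding} for a recent account. With real weights, spurious local minima are common \citep{safran} and can persist at every larger width \citep{zimmermann,huang}. Logarajah et al.\ \citep{logarajah} study the corresponding question for weighted maximum mean discrepancy (MMD). Wu et al.\ \citep{wu} obtained two-sided control of the splitting matrix by allowing off-springs with negative weights. Under suitable conditions they reach training error $\eta$ on $n$ points after $O((n/(d\eta))^{3/2})$ splits, a bound that grows with the data set and does not identify a teacher. Nitta \citep{nitta} observed that duplicating a neuron of a complex network typically creates a saddle point. Our use of the map $w\mapsto iw$ is this observation. What we add is the passage from small splitting matrices to global optimality.

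For descent on the square loss with many teacher neurons, the polynomial-time analyses that we know concern orthogonal or nearly orthogonal directions \citep{li,oko,ren}, if one sets aside quadratic activations and warm starts by tensor decomposition. Zhou and Ge \citep{zhouge} allow correlated directions, with a width exponential in the dimension of their span. Ge, Lee and Ma \citep{ge} obtain a benign landscape by replacing the square loss with a specially designed objective. The training dynamics for random teachers of width proportional to $d$ are a current subject in statistical physics \citep{zhoubarbier}.

Polynomial-time \emph{learnability} of well-conditioned teachers is not new. Tensor decomposition achieves it, with a better dependence on the condition number than ours \citep{janzamin,awasthi}, and positive ReLU networks need no conditioning at all \citep{ddwz,zheng}. Our result is that a general-purpose growth rule, which only ever decreases the penalized square loss, also succeeds. For signed weights some hypothesis on the directions is necessary, because our algorithm uses only correlational queries \citep{dkkz}.

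The proof borrows two further ideas. Describing components by the quadrics that contain them is standard in tensor decomposition \citep{foobi}, and a sum of squares of such equations is a parent Hamiltonian in the sense of \citep{fnw}. The first-order analogue of our identity says that student neurons lie in the span of the teacher \citep{mousavi,zimmermann}.

\paragraph{Background: Gaussian Space and Exponential Neurons}
Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $\|h\|^2=\E|h(x)|^2$. The dot is always \emph{bilinear}. For tensors, $T\cdot U$ contracts $U$ against the leading indices of $T$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\op$, $\|\cdot\|_*$ for the operator and nuclear norms. A square-integrable $h$ has symmetric Hermite tensors $h_t=\E[\nabla^th]/\sqrt{t!}$, with derivatives in the sense of distributions, and $\E[hh']=\sum_th_t\cdot h'_t$. We put $\|h\|_{H^4}^2=\sum_t(1+t)^4|h_t|^2$.

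For $\theta\in\CC^d$, our neuron is
$$
\sigma(\theta,x)=e^{-|\theta|^2/2}E_\theta(x),\qquad E_\theta(x)=\exp\big(\theta\cdot x-\theta\cdot\theta/2\big).
$$
Its real part is a gated unit of the form $a\,e^{u\cdot x}\cos(u'\cdot x+\beta)$. These functions are the coherent states of Bargmann \citep{bargmann}. They are linearly independent, and
\begin{equation}\label{equ:kernel}
(E_\theta)_t=\frac{\theta^{\otimes t}}{\sqrt{t!}},\qquad
\E[E_\theta\overline{E_{\theta'}}]=e^{\theta\cdot\bar\theta'},\qquad
\big|\E[\sigma(\theta,x)\overline{\sigma(\theta',x)}]\big|=e^{-|\theta-\theta'|^2/2}.
\end{equation}

\section{Splitting Neurons with Complex Weights}

We begin in Section~\ref{sec:exact} with exact stable points, where the mechanism is easiest to see. Section~\ref{sec:general} treats general teachers and approximate stability, and Section~\ref{sec:alg} turns the result into an algorithm. All proofs are in Appendix~\ref{sec:proofs}.

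\subsection{Exact Stable Points}\label{sec:exact}

We fit a target $f$ by a network $g=\sum_{i=1}^mb_i\sigma(\theta_i,\cdot)$, with $b_i\in\CC$, under the loss
$$
L=\tfrac12\|g-f\|^2+\lambda\sum_{i}|b_i|,\qquad\lambda\ge0 .
$$
A neuron is \emph{active} if $b_i\ne0$. Let $r=\overline{f-g}$ be the conjugated residual, and define
$$
V(\theta)=\E[r(x)\sigma(\theta,x)],\qquad
\Psi(\theta)=e^{|\theta|^2/2}V(\theta)=\sum_t\frac{r_t\cdot\theta^{\otimes t}}{\sqrt{t!}} .
$$
Adding a neuron $b\,\sigma(\theta,\cdot)$ changes the loss by $-\re(bV(\theta))+|b|^2/2+\lambda|b|$. A new neuron at $\theta$ is therefore useful exactly when $|V(\theta)|>\lambda$. The function $\Psi$ is entire, and so is its recentered version
\begin{equation}\label{equ:local}
\Psi_\theta(w)=e^{-|\theta|^2/2-\bar\theta\cdot w}\,\Psi(\theta+w),\qquad
|\Psi_\theta(w)|=e^{|w|^2/2}\,|V(\theta+w)|.
\end{equation}

\begin{mydef}[\textbf{Complex Splitting Matrix}]
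With $\tilde x=x-2\re\theta$, the gradient and the splitting matrix at $\theta$ are
$$
G(\theta)=\nabla\Psi_\theta(0)=\E[r\,\sigma(\theta,x)\,\tilde x],\qquad
S(\theta)=\nabla^2\Psi_\theta(0)=\E[r\,\sigma(\theta,x)\,(\tilde x\tilde x^\top-I)].
$$
A \textbf{splitting gradient} is a unit vector $s$ with $|s^\top S(\theta)s|=\|S(\theta)\|_\op$.
\end{mydef}

Such a vector is given by the Takagi factorization of the complex symmetric matrix $S(\theta)$. To compare with \citep{liu}, replace a neuron by two copies of half its weight at $\theta\pm\epsilon w$, where $|w|=1$. Multiply their weights by the phases $\exp(\mp i\epsilon\operatorname{Im}(\bar\theta\cdot w))$, which leaves the penalty unchanged. If $b$ is optimal, so that $bV(\theta)=\lambda|b|$, the loss changes by
\begin{equation}\label{equ:split}
\tfrac{\epsilon^2}{2}\big(\lambda|b|-\re(b\,w^\top S(\theta)w)\big)+O(\epsilon^3).
\end{equation}
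The phase of $w$ is free, so the splitting index of \citep{liu} equals $|b|(\lambda-\|S(\theta)\|_\op)$.

Call distinct points $z_1,\dots,z_k\in\CC^d$ \emph{quadratically rigid} if polynomials of degree at most two can take arbitrary values on them, and those that vanish on all of them have no other common zero.

\begin{thm}\label{thm:exact}
Let $\lambda=0$ and $f=\sum_{j=1}^ka_j\sigma(z_j,\cdot)$, with arbitrary $a_j\in\CC$ and quadratically rigid $z_j$.

a) Consider a stationary point of $L$, of any width and with at least one active neuron. If no neuron has a negative splitting index, then $g=f$.

b) If $k\le d(d+1)/2$, almost every $k$-tuple in $\CC^d$, or in $\RR^d$, is quadratically rigid.
\end{thm}

\paragraph{Remark}
Part a) fails if only real splits with positive weights are allowed. For $d=1$, $f=2E_1-E_2$ and $g=E_0$ we have $\Psi(\theta)=-(e^\theta-1)^2$. This network is stationary and stable under real splitting, while the off-springs $\pm i\epsilon$ improve it. With real parameters, a) does hold for the signed splitting of \citep{wu}, whose stable points have $S(\theta_i)=0$. For real centers the Gram matrix in \eqref{equ:kernel} is the Gaussian kernel, so this also covers Gaussian RBF networks in $L^2(\RR^d)$ and Gaussian MMD with signed weights.

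\subsection{Stable Networks for General Teachers}\label{sec:general}

From now on the teacher is real and need not use the student's activation:
$$
f(x)=\sum_{j=1}^k\varphi_j(v_j\cdot x),\qquad v_j\in\RR^d,\quad|v_j|=1 .
$$
Output weights and biases are absorbed in the functions $\varphi_j$. If $a_{j,t}$ are their normalized Hermite coefficients, then $f_t=\sum_ja_{j,t}v_j^{\otimes t}$. Let $\rho(\theta)$ be the distance from $\theta$ to the union of the lines $\CC v_j$. We use the following quantitative form of rigidity for these lines.

\begin{mydef}[\textbf{Regular Directions}]\label{def:regular}
Let $\kappa\ge2$. The directions $v_j$ are $\kappa$-\textbf{regular} if there are real symmetric matrices $Q_j$, with $v_l^\top Q_jv_l=\mathbf 1_{j=l}$, such that
\begin{align}
&\sum_j|u^\top Q_ju|\le\kappa,\qquad\sum_j(v_j\cdot u)^2\|Q_j\|_*\le\kappa&&\text{for all unit }u\in\RR^d,\tag{R1}\\
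&|\D(\theta\theta^\top)|\ge|\theta|\rho(\theta)/\kappa&&\text{for all }\theta\in\CC^d,\tag{R2}
\end{align}
where $\D(X)=X-\sum_j(Q_j\cdot X)v_jv_j^\top$.
\end{mydef}

\begin{ass}\label{ass:teacher}
The directions are $\kappa$-regular, and for some $M\ge1$ we have $\|f\|_{H^4}\le M$ and
\begin{equation}\label{equ:gap}
\sup_{t>n}|a_{j,t}|\le M\max_{n/2<t\le n}|a_{j,t}|\qquad\text{for all $j$ and all $n\ge8$.}
\end{equation}
\end{ass}

Condition \eqref{equ:gap} excludes a long gap in the Hermite spectrum followed by a large coefficient. Section~\ref{sec:examples} verifies the assumption for the usual teachers, and shows how to dispense with the $H^4$ bound for Lipschitz activations.

A \emph{seed of order $p$} is a sum of between $1$ and $p$ coordinate vectors, with repetitions allowed. There are at most $(d+1)^p$ seeds. They do not depend on the data, and their output weights may be zero.

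\begin{mydef}[\textbf{Stable Network}]\label{def:stable}
A network is $(\lambda,\delta,p)$-\textbf{stable} if its list of neurons $\Theta$ contains the seeds of order $p$ and
\begin{align}
&\big|b_iV(\theta_i)-\lambda|b_i|\big|\le\delta\lambda|b_i|&&\text{for active }i,\tag{S1}\\
&|G(\theta_i)|\le\delta\lambda,\qquad\|S(\theta_i)\|_\op\le8\lambda&&\text{for active }i,\tag{S2}\\
&|V|\le2\lambda\ \text{ on }\spn(\theta,\theta')&&\text{for all }\theta,\theta'\in\Theta.\tag{S3}
\end{align}
\end{mydef}

By \eqref{equ:split}, conditions (S1) and (S2) hold at every stationary point without a negative splitting index. Condition (S3) concerns only subspaces of complex dimension at most two.

\begin{thm}\label{thm:stable}
There are absolute constants $c_0,c_1$ with the following property. Under Assumption~\ref{ass:teacher}, let $\varepsilon\in(0,1)$ and
\begin{equation}\label{equ:params}
p=\lceil\kappa^{c_0}\rceil,\qquad\delta=\kappa^{-c_0},\qquad0<\lambda\le(\varepsilon/M)^{c_1}(pd)^{-c_1p}.
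\end{equation}
Then every $(\lambda,\delta,p)$-stable network, of any width, satisfies
$$
\|g-f\|\le\varepsilon\qquad\text{and}\qquad\sum_i|b_i|(1+|\theta_i|^2)\le M(pd)^{c_1p}.
$$
\end{thm}

\paragraph{Remark}
The second bound does not depend on $\lambda$, and it is the heart of the proof. A wide network could try to fit the teacher with unrelated neurons whose weights are of total size $1/\lambda$ and nearly cancel. We show that such a network is never stable. Since $\D$ annihilates the teacher, one obtains the identity
\begin{equation}\label{equ:identity}
\sum_tt(t-1)|\D g_t|^2+\sum_ib_iV(\theta_i)\,|\D(\theta_i\theta_i^\top)|^2
=-\sum_ib_i\big(A_i\cdot S(\theta_i)+2\,\bar\theta_i^\top A_iG(\theta_i)\big),
\end{equation}
where $A_i=\D^*\D(\theta_i\theta_i^\top)$ and $\D$ acts on the first two indices of $g_t$. A neuron far from the teacher's lines contributes about $\lambda|b_i||\theta_i|^4$ on the left. When $G(\theta_i)=0$, it contributes only about $\lambda|b_i||\theta_i|^2$ on the right. The interactions between student neurons appear as a sum of squares, so they can only help. Thus long neurons lie near the teacher on average. Short neurons see mainly the low-degree part of the residual, which the seeds control. The comparison needs a bound on $\|S\|_\op$ with no factor of $d$, and this is what the splitting gradient provides.

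\subsection{Convergence in Polynomial Time}\label{sec:alg}

Algorithm~\ref{alg:main} keeps adding off-springs until the network is stable. It is given neither $k$ nor the activations $\varphi_j$.

\begin{algorithm}[t]
\caption{Splitting Descent with Complex Weights}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialize} $\Theta$ with the seeds of order $p$, all of weight zero. Fix a penalty $\lambda$ and a tolerance $\tau$.
\STATE \textbf{1. Fit the output weights} by proximal gradient descent, until the loss has a subgradient in $b$ of norm at most $\tau\lambda$. Delete the inactive neurons that are not seeds.
\STATE \textbf{2. Compute} the gradient $G(\theta_i)$ and a splitting gradient $s_i$ of each active neuron.
\STATE \textbf{3. Search for an off-spring} $\theta_{\rm new}$ maximizing $|V|$ over a grid in each of the subspaces
$$
\spn(\theta_i,s_i),\qquad\spn\big(\theta_i,\overline{G(\theta_i)}\big),\qquad\spn(\theta,\theta')\qquad(i\text{ active};\ \theta,\theta'\in\Theta).
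$$
\STATE \textbf{4. Grow.} If $|V(\theta_{\rm new})|\ge(1+\tau)\lambda$, add $\theta_{\rm new}$ with its optimal weight and return to Step 1. Otherwise stop.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:teacher}, suppose we observe independent samples $(x,y)$ with $\E[y|x]=f(x)$ and $\E[y^2|x]\le M^2(1+|x|^2)$. Run Algorithm~\ref{alg:main} with the parameters \eqref{equ:params}, the largest admissible $\lambda$, and $\tau$ a small constant multiple of $\delta^2$. Estimate correlations with $f$ by sample averages. With probability at least $0.99$, the algorithm returns a network with $\|g-f\|\le\varepsilon$. The numbers of neurons, samples and operations are at most
$$
d^{\,\kappa^{O(1)}}\,(M/\varepsilon)^{O(1)} .
$$
\end{thm}

\paragraph{Computational Efficiency}
We count real arithmetic operations, evaluations of elementary functions and $d\times d$ matrix factorizations. The grids, specified in Appendix~\ref{sec:proofalg}, have real dimension at most four. The exponent of $M/\varepsilon$ is an absolute constant. The exponent of $d$ depends on $\kappa$, so the bound is polynomial for bounded $\kappa$ and quasi-polynomial for polylogarithmic $\kappa$. The exponents are large, and we do not propose these parameter values for practical use.

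\section{Examples}\label{sec:examples}

\paragraph{Well-Conditioned and Overcomplete Teachers}
Regularity holds far beyond the orthogonal case.

\begin{pro}\label{pro:regular}
a) If $k\le d$ and the matrix with columns $v_j$ has all singular values in $[1/K,K]$, the directions are $\max(2,K^4)$-regular.

b) Fix $\alpha\ge1$. If $k\le\alpha d$ and the $v_j$ are independent and uniform on the sphere, they are $O(\alpha^2)$-regular with probability $1-o(1)$ as $d\to\infty$.
\end{pro}

\paragraph{Standard Activations}
Suppose that $\varphi'$ or $\varphi''$ is a multiple of a mixture of centered Gaussian densities, with variance zero allowed. This covers ReLU, leaky ReLU, absolute value and erf. It also covers sigmoid, tanh and softplus, because the logistic density is such a mixture \citep{andrews}. The density of $\mathcal N(0,s^2)$ has no odd Hermite coefficients, and its coefficient of degree $2n$ is
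$$
\frac{(-1)^n\sqrt{(2n)!}}{2^nn!\sqrt{2\pi}}\,(1+s^2)^{-n-1/2}.
$$
The sign does not depend on $s$ and the modulus decreases with $n$. The coefficient of degree $t$ of $\varphi$ is that of degree $t-1$ of $\varphi'$, divided by $\sqrt t$. So from degree two on, the coefficients of $\varphi$ vanish on one parity and decrease in modulus on the other, and \eqref{equ:gap} holds with $M=1$.

For activations outside $H^4$, replace each input by $\nu x+\sqrt{1-\nu^2}\,x'$, where $x'$ is an independent standard Gaussian and $0<\nu<1$. The regression function becomes $f^\nu$, with tensors $\nu^tf_t$. It has the same directions and still satisfies \eqref{equ:gap}. Moreover
$$
\|f^\nu\|_{H^4}=O\big(\|f\|/(1-\nu)^2\big),\qquad\|f-f^\nu\|^2\le(1-\nu)\,\E|\nabla f|^2 .
$$
The bound on $\E[y^2|x]$ changes by a factor $O(d)$. Hence Theorem~\ref{thm:main} also learns Lipschitz teachers with regular directions and property \eqref{equ:gap}, in time polynomial in $\|f\|$ and the Lipschitz constant.

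\paragraph{Lightweight ReLU Architectures}
The grown network has polynomial width, but it contains the teacher's architecture.

\begin{cor}\label{cor:relu}
Let $f=\sum_{j\le k}a_j\relu(v_j\cdot x)$, with $\kappa$-regular directions, $1/M\le|a_j|\le M$, and samples as in Theorem~\ref{thm:main}. Run Algorithm~\ref{alg:main} on noisy inputs, prune by thresholding, and refit by linear regression. With probability at least $0.98$ and in time $d^{\kappa^{O(1)}}(M/\varepsilon)^{O(1)}$, this recovers every $v_j$ up to sign within $\varepsilon$, and returns a real ReLU network with $k+2$ neurons and error at most $\varepsilon$.
\end{cor}

\section{Conclusion}
With complex weights, a local test on each neuron, together with a search in two dimensions, certifies global optimality. The hard oracle of greedy training can therefore be replaced by an eigenvector computation, for teachers that are correlated, signed or moderately overcomplete. Two questions remain open. One is whether real signed splitting admits a polynomial bound. The other is how fast splitting converges for $d\ll k\le d(d+1)/2$, where Theorem~\ref{thm:exact} excludes exact traps but gives no rate.

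\begin{thebibliography}{99}\small
\bibitem{andrews} D. Andrews and C. Mallows. Scale mixtures of normal distributions. \emph{J. Roy. Statist. Soc. B}, 36, 1974.
\bibitem{awasthi} P. Awasthi, A. Tang, and A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. \emph{NeurIPS}, 2021.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem{bargmann} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.}, 14, 1961.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory}, 39, 1993.
\bibitem{chiantini} L. Chiantini and C. Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.}, 354, 2002.
\bibitem{foobi} L. De Lathauwer, J. Castaing, and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. \emph{IEEE Trans. Signal Process.}, 55, 2007.
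\bibitem{ddwz} I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
\bibitem{dkkz} I. Diakonikolas, D. Kane, V. Kontonis, and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. \emph{COLT}, 2020.
\bibitem{ding} T. Ding, D. Li, and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
\bibitem{fnw} M. Fannes, B. Nachtergaele, and R. Werner. Finitely correlated states on quantum spin chains. \emph{Comm. Math. Phys.}, 144, 1992.
\bibitem{fukumizu} K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 13, 2000.
\bibitem{ge} R. Ge, J. D. Lee, and T. Ma. Learning one-hidden-layer neural networks with landscape design. \emph{ICLR}, 2018.
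\bibitem{huang} L. Huang, L. Pang, T. Wang, and J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.
\bibitem{janzamin} M. Janzamin, H. Sedghi, and A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
\bibitem{li} Y. Li, T. Ma, and H. Zhang. Learning over-parametrized two-layer neural networks beyond NTK. \emph{COLT}, 2020.
\bibitem{liu} Q. Liu, L. Wu, and D. Wang. Splitting steepest descent for growing neural architectures. \emph{NeurIPS}, 2019.
\bibitem{logarajah} T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.
\bibitem{mousavi} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, and M. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. \emph{ICLR}, 2023.
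\bibitem{nitta} T. Nitta. Local minima in hierarchical structures of complex-valued neural networks. \emph{Neural Networks}, 43, 2013.
\bibitem{oko} K. Oko, Y. Song, T. Suzuki, and D. Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. \emph{COLT}, 2024.
\bibitem{ren} Y. Ren, E. Nichani, D. Wu, and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
\bibitem{safran} I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wu} L. Wu, M. Ye, Q. Lei, J. D. Lee, and Q. Liu. Steepest descent neural architecture optimization: escaping local optimum with signed neural splitting. arXiv:2003.10392, 2020.
\bibitem{zheng} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
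\bibitem{zhouge} M. Zhou and R. Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.
\bibitem{zhoubarbier} S. Zhou, J. Barbier, and S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779, 2026.
\bibitem{zimmermann} J. P. Zimmermann, M. Grillo, A. Balakin, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof for Exact Stable Points}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
a) Let $\Theta$ be the set of locations of active neurons. Stationarity gives $\Psi=0$ and $\nabla\Psi=0$ on $\Theta$. The splitting index of neuron $i$ is $-|b_i|\|S(\theta_i)\|_\op$, so $\nabla^2\Psi=0$ on $\Theta$ as well. Write $f-g=\sum_z\mu(z)E_z$, where $\mu$ is supported on $\Theta\cup\{z_1,\dots,z_k\}$. Then $\overline{\Psi(\theta)}=\sum_z\mu(z)e^{z\cdot\bar\theta}$, and the vanishing of the derivatives says that
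\begin{equation}\label{equ:moments}
\sum_z\mu(z)q(z)e^{z\cdot\bar\theta}=0\qquad\text{for all $\theta\in\Theta$ and all polynomials $q$ of degree at most two.}
\end{equation}
Suppose $q$ vanishes at every $z_j$. Then $\sum_z\mu(z)q(z)E_z$ lies in the span of $\{E_\theta:\theta\in\Theta\}$, and by \eqref{equ:moments} it is orthogonal to that span. It is therefore zero, and $\mu q=0$ by linear independence. Rigidity now shows that $\mu$ is supported on $\{z_1,\dots,z_k\}$. Finally take $q$ with $q(z_l)=\mathbf 1_{l=j}$ and any $\theta\in\Theta$. Then \eqref{equ:moments} gives $\mu(z_j)=0$.

b) We use the trisecant lemma \citep[Proposition 2.6]{chiantini}. If $X\subset\mathbb P^N_\CC$ is an irreducible variety of dimension $n$ that lies in no hyperplane, and $k\le N-n$, then the linear span of $k$ general points of $X$ meets $X$ only in those points. Such points are also linearly independent. For the quadratic Veronese variety, $n=d$ and $N=\binom{d+2}2-1$, so $N-n=d(d+1)/2$. The two conclusions are exactly quadratic rigidity. A proper algebraic subset of $(\CC^d)^k$ is a null set, and so is its intersection with $(\RR^d)^k$.
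\end{proof}

\subsection{Proofs for Stable Networks}

Fix a $(\lambda,\delta,p)$-stable network, with $\lambda\le1$, $\delta\le1/2$ and $p\ge\max(8,\kappa)$. The letter $c$ denotes absolute constants. The letter $C$ denotes numbers bounded by $\kappa^{O(1)}$ that do not depend on $p$ or $\delta$, and $P$ denotes numbers bounded by $(pd)^{O(p)}$. Their values may change from line to line. Put $\rho_i=\rho(\theta_i)$ and
$$
B=\sum_i|b_i|,\qquad B_2=\sum_i|b_i||\theta_i|^2,\qquad Y=\sum_i|b_i||\theta_i|^2\rho_i^2,\qquad Z=\sum_tt(t-1)|\D g_t|^2 .
$$
A \emph{neuron direction} is a unit vector in $\CC\theta$ for some nonzero $\theta\in\Theta$. Recall that $r_t=f_t-\bar g_t$.

Condition (S1) gives
\begin{equation}\label{equ:kkt}
\re(b_iV(\theta_i))\ge\lambda|b_i|/2 .
\end{equation}
Summing over $i$ yields $\|g\|^2+\lambda B/2\le\re\E[gf]$. Hence $\|g\|\le M$ and $\lambda B\le2M^2$.

From (R1) we get $1\le\|Q_j\|_*\le\kappa$. Summing its second inequality over an orthonormal basis gives $k\le\kappa d$. Diagonalizing the real and imaginary parts of a complex symmetric matrix $X$ gives
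\begin{equation}\label{equ:nuclear}
\sum_j|Q_j\cdot X|\le2\kappa\|X\|_*,\qquad\|\D X\|_*\le3\kappa\|X\|_*,\qquad\|\D^*X\|_*\le3\kappa\|X\|_*,
\end{equation}
where $\D^*X=X-\sum_j(v_j^\top Xv_j)Q_j$. If $\CC v_j$ is a nearest line to $\theta$, then
\begin{equation}\label{equ:near}
\|\theta\theta^\top-(\theta\cdot v_j)^2v_jv_j^\top\|_*\le2|\theta|\rho(\theta).
\end{equation}

\begin{lem}\label{lem:cauchy}
Let $h(\zeta)=\sum_th_t\zeta^t/\sqrt{t!}$ be entire on $\CC$, with $|h(\zeta)|\le c\lambda e^{|\zeta|^2/2}$. Then

a) $|h_t|\le c\lambda(1+t)^{1/4}$;

b) $|h^{(n)}(\zeta)-\bar\zeta^nh(\zeta)|\le c\lambda(1+|\zeta|)^{n-1}e^{|\zeta|^2/2}$ for $1\le n\le4$;

c) $|h(\zeta)-h(0)|$ and $|h'(\zeta)-h'(0)|$ are at most $c\lambda|\zeta|e^{|\zeta|^2/2}$.
\end{lem}
\begin{proof}
Part a) is Cauchy's estimate on the circle of radius $\sqrt t$, with $t!\le e\sqrt t\,(t/e)^t$ for $t\geq 1$. For b), write $h(\zeta+\omega)=e^{|\zeta|^2/2+\bar\zeta\omega}\tilde h(\omega)$. Then $|\tilde h(\omega)|\le c\lambda e^{|\omega|^2/2}$, so the first four derivatives of $\tilde h$ at zero are at most $c\lambda$. Now apply Leibniz's rule. Part c) follows from b), by the mean value inequality if $|\zeta|\le1$ and by the triangle inequality otherwise.
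\end{proof}

By (S3), the lemma applies to $h(\zeta)=\Psi(\zeta u)$ for every unit vector $u$ in the span of two neurons. In that case $h_t=r_t\cdot u^{\otimes t}$.

\begin{lem}\label{lem:jets}
For every neuron direction $u$ and $0\le q\le\min(t,p)$, we have $|r_t\cdot u^{\otimes(t-q)}|\le P\lambda(1+t)^{1/4}$. In particular, $|r_t|\le P\lambda$ for $t\le p$.
\end{lem}
\begin{proof}
The case $q=0$ is Lemma~\ref{lem:cauchy}a. Let $q\ge1$ and let $w$ be a seed. On the circle $|\omega|=1/(t|w|)$ we have $|u+\omega w|^t\le e$. So the polynomial $\omega\mapsto r_t\cdot(u+\omega w)^{\otimes t}$ is at most $c\lambda(1+t)^{1/4}$ there. Cauchy's estimate for its $q$-th coefficient, with $\binom tq\ge(t/q)^q$ and $|w|\le p$, gives
$$
|T\cdot w^{\otimes q}|\le c\lambda(1+t)^{1/4}p^{2p},\qquad T=r_t\cdot u^{\otimes(t-q)}.
$$
By polarization, the entry $T_{n_1\dots n_q}$ equals $\frac1{q!}\sum_{I\subset\{1,\dots,q\}}(-1)^{q-|I|}\,T\cdot(\sum_{i\in I}e_{n_i})^{\otimes q}$. Each vector in this sum is zero or a seed, and $T$ has $d^q$ entries.
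\end{proof}

\begin{lem}\label{lem:smooth}
$\|g\|_{H^4}\le cM$.
\end{lem}
\begin{proof}
Write $(t)_4=t(t-1)(t-2)(t-3)$. For $\theta_i\ne0$, let $h_i(\zeta)=\Psi(\zeta\theta_i/|\theta_i|)$. Then
$$
\sum_t(t)_4\,g_t\cdot r_t=\sum_{i:\theta_i\ne0}b_ie^{-|\theta_i|^2/2}|\theta_i|^4h_i^{(4)}(|\theta_i|).
$$
By Lemma~\ref{lem:cauchy}b and \eqref{equ:kkt}, the real part of the $i$-th term is at least
$$
\lambda|b_i|\big(|\theta_i|^8/2-c|\theta_i|^4(1+|\theta_i|)^3\big)\ge-c\lambda|b_i| .
$$
Since $g_t\cdot r_t=g_t\cdot f_t-|g_t|^2$, the quantity $N^2=\sum_t(t)_4|g_t|^2$ satisfies $N^2\le NM+c\lambda B\le NM+cM^2$. Combine this with $\|g\|\le M$.
\end{proof}

\begin{lem}\label{lem:align}
$Y\le C(B+\delta^2B_2)$ and $Z\le C\lambda(B+B_2)$.
\end{lem}
\begin{proof}
The map $\D$ is real and $\D f_t=0$, so $\D r_t=-\overline{\D g_t}$. Therefore
$$
-Z=\sum_tt(t-1)(\D^*\D g_t)\cdot r_t=\sum_ib_ie^{-|\theta_i|^2/2}A_i\cdot\nabla^2\Psi(\theta_i).
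$$
Differentiating \eqref{equ:local} gives $e^{-|\theta|^2/2}\nabla^2\Psi(\theta)=S+\bar\theta G^\top+G\bar\theta^\top+V\bar\theta\bar\theta^\top$. Since $A_i\cdot\bar\theta_i\bar\theta_i^\top=|\D(\theta_i\theta_i^\top)|^2$, this proves \eqref{equ:identity}.

By \eqref{equ:nuclear}, \eqref{equ:near} and $\D(v_jv_j^\top)=0$, we have $\|A_i\|_*\le18\kappa^2|\theta_i|\rho_i$. Take real parts in \eqref{equ:identity}. Use \eqref{equ:kkt} and (R2) on the left, and (S2) and Cauchy--Schwarz on the right:
$$
Z+\frac{\lambda Y}{2\kappa^2}\le C\lambda\sum_i|b_i|\big(|\theta_i|\rho_i+\delta|\theta_i|^2\rho_i\big)\le C\lambda\sqrt Y\big(\sqrt B+\delta\sqrt{B_2}\big).
$$
Both claims follow.
\end{proof}

The next lemma bounds the weight of short neurons.

\begin{lem}\label{lem:short}
$B\le PM+cp^{-1/4}B_2$.
\end{lem}
\begin{proof}
Let $V_{>p}(\theta)=e^{-|\theta|^2/2}\sum_{t>p}r_t\cdot\theta^{\otimes t}/\sqrt{t!}$, and let $\pi_t=e^{-|\theta|^2}|\theta|^{2t}/t!$. Note that $\sum_tt(t-1)\pi_t=|\theta|^4$. For $\theta\in\Theta$, Lemma~\ref{lem:cauchy}a and Cauchy--Schwarz give
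$$
|V_{>p}(\theta)|\le c\lambda\sum_{t>p}t^{1/4}\sqrt{\pi_t}\le c\lambda\Big(\sum_{t>p}\frac{\sqrt t}{t(t-1)}\Big)^{1/2}|\theta|^2\le c\lambda p^{-1/4}|\theta|^2 .
$$
Now $\sum_ib_iV(\theta_i)=\sum_{t\le p}g_t\cdot r_t+\sum_ib_iV_{>p}(\theta_i)$. The left side has real part at least $\lambda B/2$. The first sum on the right is at most $PM\lambda$ in modulus, by Lemma~\ref{lem:jets} and $\|g\|\le M$.
\end{proof}

It remains to exclude large cancelling weights near the teacher's lines.

\begin{lem}\label{lem:long}
$B_2\le PM+C\big(\sqrt{BB_2}+\sqrt{BY}+\sqrt{B_2Y}\big)$.
\end{lem}
\begin{proof}
For each $j$, let $u_j$ be a neuron direction closest to $v_j$. Then $\alpha_j=u_j\cdot v_j$ is real, and it is the maximum of $|u\cdot v_j|$ over all neuron directions $u$. Define
$$
h_j(\zeta)=\Psi(\zeta u_j),\qquad\psi_j(\zeta)=\frac{h_j'(\zeta)-h_j'(0)}\zeta,\qquad
W(\theta)=e^{-|\theta|^2/2}\sum_j(\theta^\top Q_j\theta)\,\psi_j(\theta\cdot\bar u_j).
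$$
Each $\psi_j$ is entire, and $|\psi_j(\zeta)|\le c\lambda e^{|\zeta|^2/2}$ by Lemma~\ref{lem:cauchy}c.

Step 1: The sum $\sum_ib_iW(\theta_i)$ can be bounded through the function $g$. Let $\psi_{j,t}$ be the coefficients of $\psi_j$ as in Lemma~\ref{lem:cauchy}. Then
$$
\sum_ib_iW(\theta_i)=\sum_j\sum_t\psi_{j,t}\sqrt{(t+1)(t+2)}\;g_{t+2}\cdot(Q_j\otimes\bar u_j^{\otimes t}).
$$
By Lemmas~\ref{lem:cauchy}a and \ref{lem:smooth}, its modulus is at most $c\lambda k\kappa\sum_tt^{5/4}|g_t|\le c\lambda k\kappa\|g\|_{H^4}\le PM\lambda$.

Step 2: We show that for $\theta\in\Theta$ and $\rho=\rho(\theta)$,
\begin{equation}\label{equ:W}
\big|W(\theta)-|\theta|^2V(\theta)\big|\le C\lambda\big(|\theta|+|\theta|\rho+|\theta|^2\rho\big).
\end{equation}
We may assume $\theta\ne0$. Let $\CC v_j$ be a nearest line, and put $\zeta_0=\theta\cdot v_j$, $\zeta=\theta\cdot\bar u_j$ and $w=\theta-\zeta u_j$. Then $w$ is orthogonal to $u_j$ in the Hermitian sense, and $|\theta|^2=|\zeta|^2+|w|^2$. By the choice of $u_j$,
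$$
|u_j-v_j|^2=2(1-\alpha_j)\le2\big(1-|\zeta_0|^2/|\theta|^2\big)=2\rho^2/|\theta|^2 .
$$
Hence $|\zeta-\zeta_0|\le\sqrt2\rho$ and $|w|\le|\theta-\zeta_0u_j|\le3\rho$. With \eqref{equ:nuclear} and \eqref{equ:near}, this gives
$$
\sum_l|\theta^\top Q_l\theta-\zeta^2\mathbf 1_{l=j}|\le C|\theta|\rho .
$$
Each factor $e^{-|\theta|^2/2}|\psi_l(\theta\cdot\bar u_l)|$ is at most $c\lambda$. So $W(\theta)$ is within $C\lambda|\theta|\rho$ of
$$
e^{-|\theta|^2/2}\zeta^2\psi_j(\zeta)=e^{-|\theta|^2/2}\zeta\big(h_j'(\zeta)-h_j'(0)\big).
$$
By Lemma~\ref{lem:cauchy}b, this is within $c\lambda|\theta|$ of $|\zeta|^2e^{-|\theta|^2/2}h_j(\zeta)$.

If $w\ne0$, the points $\zeta u_j+\omega w/|w|$ lie in the span of two neurons. By (S3), Lemma~\ref{lem:cauchy}c applies to $\omega\mapsto e^{-|\zeta|^2/2}\Psi(\zeta u_j+\omega w/|w|)$. At $\omega=|w|$ it gives
$$
\big|V(\theta)-e^{-|\theta|^2/2}h_j(\zeta)\big|\le c\lambda|w|\le c\lambda\rho,
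$$
which also holds trivially if $w=0$. Finally $|\theta|^2-|\zeta|^2=|w|^2\le3|\theta|\rho$ and $|V(\theta)|\le2\lambda$. This proves \eqref{equ:W}.

Step 3: By \eqref{equ:kkt}, $\lambda B_2/2\le\re\sum_ib_i|\theta_i|^2V(\theta_i)$. Apply Steps 1 and 2, and then Cauchy--Schwarz to each of the three error terms.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable}}]
Step 1: We bound the weights. Inserting Lemma~\ref{lem:align} into Lemma~\ref{lem:long} gives
$$
B_2\le PM+C\big(\sqrt{BB_2}+B+\delta B_2\big).
$$
For $\delta\le1/(4C)$ this implies $B_2\le PM+CB$. Lemma~\ref{lem:short} then gives $B\le PM+Cp^{-1/4}B$, and we require $p\ge(2C)^4$. Both requirements hold if $c_0$ is large enough. Thus
$$
B+B_2\le PM,\qquad Z\le PM\lambda .
$$

Step 2: We reduce the residual to one number for each teacher neuron and degree. By Lemma~\ref{lem:smooth}, $\sum_{t>D}|r_t|^2\le cM^2/D^4$. This is at most $\varepsilon^2/2$ for $D=p+\lceil c\sqrt{M/\varepsilon}\rceil$. In the rest of the proof, $P$ may also contain a factor $(MD)^{O(1)}$.

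Let $3\le t\le D$, and put $X_{j,t}=r_t\cdot Q_j$ and $\xi_{j,t}=X_{j,t}\cdot v_j^{\otimes(t-2)}$. We can write $g_t=\sum_i\beta_i\hat\theta_i^{\otimes t}$, with neuron directions $\hat\theta_i$ and $\sum_i|\beta_i|\le B$. Let $e$ be a real unit vector orthogonal to $v_j$, and let $J=Q_j\otimes e$. Then $f_t\cdot J=0$, so Lemma~\ref{lem:jets} with $q=3$ gives
$$
|X_{j,t}\cdot e|^2=-(r_t\cdot J)\cdot(g_t\cdot J)=-\sum_i\beta_i\,(\hat\theta_i^{\otimes3}\cdot J)\;r_t\cdot(J\otimes\hat\theta_i^{\otimes(t-3)})\le P\lambda .
$$
Let $\Pi=v_jv_j^\top$. The projection $I-\Pi^{\otimes(t-2)}$ is dominated by the sum of the projections $I-\Pi$ acting on each index. Summing over an orthonormal basis of $v_j^\perp$ and using the symmetry of $X_{j,t}$, we obtain
\begin{equation}\label{equ:rankone}
\big|X_{j,t}-\xi_{j,t}v_j^{\otimes(t-2)}\big|\le P\sqrt\lambda .
\end{equation}

We claim that for a fixed value $P_0\ge1$ of $P$, with $\eta=P_0\sqrt\lambda$ and $\alpha_j$ as in Lemma~\ref{lem:long},
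\begin{equation}\label{equ:four}
|r_t|\le\eta+\sum_j|\xi_{j,t}|,\qquad
|\xi_{j,t}|\,\alpha_j^{t-2}\le\eta,\qquad
|\xi_{j,t}-a_{j,t}|\le P_0\,\alpha_j^{t-2},
\end{equation}
and that $|\xi_{j,t}|\le\eta$ when $t\le p$. The first bound follows from $r_t=\D r_t+\sum_jv_j^{\otimes2}\otimes X_{j,t}$, together with $|\D r_t|^2\le Z$ and \eqref{equ:rankone}. For the second, contract \eqref{equ:rankone} with $u_j^{\otimes(t-2)}$ and use Lemma~\ref{lem:jets} with $q=2$. For the third,
$$
|\xi_{j,t}-a_{j,t}|=|g_t\cdot(Q_j\otimes v_j^{\otimes(t-2)})|\le B\kappa\,\alpha_j^{t-2}.
$$
The bound for $t\le p$ is Lemma~\ref{lem:jets}. For large $c_1$ we have $\eta\le1$.

Step 3: We show that no teacher neuron is missed. Fix $j$. Let $n$ be the largest integer in $[p,D]$ such that $n=p$ or $\alpha_j^{n-2}\ge\sqrt\eta$. Then $|\xi_{j,t}|\le\sqrt\eta$ for $3\le t\le n$.

Suppose $n<D$, so that $\alpha_j^{n-1}<\sqrt\eta$. Since $n\ge8$, every $t>n/2$ has $t-2\ge(n-1)/4$, and hence $\alpha_j^{t-2}\le\eta^{1/8}$. The third bound in \eqref{equ:four} gives $|a_{j,t}|\le2P_0\eta^{1/8}$ for $n/2<t\le n$. By \eqref{equ:gap}, $|a_{j,t}|\le2MP_0\eta^{1/8}$ for all $t>n$. Using the third bound again, $|\xi_{j,t}|\le3MP_0\eta^{1/8}$ for $n<t\le D$.

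In all cases, the first bound in \eqref{equ:four}, together with Lemma~\ref{lem:jets} for $t\le2$, gives $\sum_{t\le D}|r_t|^2\le P\lambda^{1/8}$. This is at most $\varepsilon^2/2$ if $c_1$ is large enough.
\end{proof}

\subsection{Proof of Convergence}\label{sec:proofalg}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The student's contributions to $V$, $G$ and $S$ are given in closed form by \eqref{equ:kernel}. The teacher's contributions are estimated from fresh samples in each round. When a neuron enters $\Theta$, we store the estimate $\hat m_i$ of $\E[y\sigma(\theta_i,x)]$ and use it from then on. Hats denote estimated quantities. We assume until Step 3 that every estimate has error at most $\tau\lambda$ in Euclidean norm.

Step 1: The algorithm terminates. It descends on
$$
\hat L=\tfrac12\|g\|^2-\re\sum_ib_i\hat m_i+\lambda B\;\ge\;\tfrac12\|g-f\|^2-\tfrac12\|f\|^2+(1-\tau)\lambda B,
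$$
starting from $\hat L=0$. Thus $\hat L\ge-M^2/2$, $\|r\|\le M$ and $B\le M^2/\lambda$ at all times. Adding a neuron lowers $\hat L$ by $(|\hat V|-\lambda)^2/2\ge(\tau\lambda)^2/2$, so at most $M^2/(\tau\lambda)^2$ neurons are added.

With $m$ neurons, the Gram matrix lies between $0$ and $mI$. A proximal gradient step $\Delta$ with step size $1/m$ lowers $\hat L$ by at least $m|\Delta|^2/2$, and leaves a subgradient of norm at most $m|\Delta|$. We stop the fit when $m|\Delta|\le\tau\lambda$. Every earlier step lowers $\hat L$ by at least $(\tau\lambda)^2/(2m)$, so the number of steps is polynomial.

Step 2: The output is stable. In each subspace, the grid is a $(\tau\lambda/M)$-net of the ball of radius
$$
R=\max\Big(2M/\lambda,\ \max_i|\theta_i|+\sqrt{2\log(1+2B/\lambda)}\Big).
$$
Outside this ball, $|V|\le\lambda$. Indeed, the student contributes at most $\lambda/2$ by \eqref{equ:kernel}. With $\pi_t$ as in Lemma~\ref{lem:short}, the teacher contributes at most
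$$
\sum_t|f_t|\sqrt{\pi_t}\le M\Big(\sum_t\frac{\pi_t}{1+t}\Big)^{1/2}\le M/|\theta|\le\lambda/2 .
$$
By \eqref{equ:kernel} again, $\min_\phi\|\sigma(\theta,\cdot)-e^{i\phi}\sigma(\theta',\cdot)\|\le|\theta-\theta'|$, so $|V|$ is $M$-Lipschitz. At termination we therefore have $|V|\le(1+3\tau)\lambda$ on all the searched subspaces. This gives (S3). The stopping rule of the fit gives (S1) with $2\tau$ in place of $\delta$.

For (S2), let $\theta$ be active, and let $w$ be either its estimated splitting gradient or the unit vector along the conjugate of $\hat G$. By \eqref{equ:local}, $h(\zeta)=\Psi_\theta(\zeta w)$ satisfies $|h(\zeta)|\le(1+3\tau)\lambda e^{|\zeta|^2/2}$. For the first choice of $w$, Cauchy's estimate on the unit circle gives
$$
\|S\|_\op\le|h''(0)|+2\tau\lambda\le8\lambda .
$$
For the second, $|G|\le|h'(0)|+2\tau\lambda$. (If $\hat G=0$, then $|G|\le\tau\lambda$ directly.) Take $|\zeta|=\sqrt\tau$, with the phase that aligns $h'(0)\zeta$ with $h(0)=V(\theta)$. Since $|h(0)|\ge(1-2\tau)\lambda$, Taylor expansion gives
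$$
(1-2\tau)\lambda+|h'(0)|\sqrt\tau-c\lambda\tau\le(1+3\tau)\lambda e^{\tau/2}.
$$
Hence $|G|\le c\sqrt\tau\lambda\le\delta\lambda$. Theorem~\ref{thm:stable} now gives $\|g-f\|\le\varepsilon$.

Step 3: We count samples and operations. The radius $R$ grows by at most $\sqrt{2\log(1+2M^2/\lambda^2)}$ per round. So $R$, the sizes of the grids and the number of estimates are polynomial in $M$, $(d+1)^p$ and $1/(\tau\lambda)$. The function $|\sigma(\theta,x)|^2$ is the density of $\mathcal N(2\re\theta,I)$ with respect to $\mathcal N(0,I)$. Hence $y\sigma$, $y\sigma\tilde x$ and $y\sigma(\tilde x\tilde x^\top-I)$ have second moments polynomial in $M$, $d$ and $R$. Draw a separate batch for each estimate. By Chebyshev's inequality and a union bound, polynomial batch sizes make all estimates accurate with probability $0.99$. The total cost is $(M/\varepsilon)^{O(1)}(pd)^{O(p)}$, and $p=\kappa^{O(1)}$.
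\end{proof}

\subsection{Proofs for the Examples}

\begin{proof}[\textbf{Proof of Proposition~\ref{pro:regular}}]
a) Complete $v_1,\dots,v_k$ by an orthonormal basis of their orthogonal complement. The resulting square matrix $U$ has singular values in $[1/K,K]$. Let $w_j$ be the $j$-th row of $U^{-1}$ and $Q_j=w_jw_j^\top$. The two sums in (R1) are at most $K^2$ and $K^4$. For $\theta=Uz$ we have $\D(\theta\theta^\top)=UNU^\top$, where $N$ is $zz^\top$ with its first $k$ diagonal entries set to zero. Now
$$
|N|^2=|z|^4-\sum_{j\le k}|z_j|^4\ge|z|^2\big(|z|^2-\max_{j\le k}|z_j|^2\big)\ge K^{-4}|\theta|^2\rho(\theta)^2,
$$
and $|UNU^\top|\ge K^{-2}|N|$. This gives (R2).

b) Let $\chi=3\sqrt{(\log d)/d}$ and $\Gamma_{jl}=(v_j\cdot v_l)^2$. With probability $1-o(1)$,
$$
\sum_jv_jv_j^\top\preceq c\alpha I,\qquad\max_{j\ne l}|v_j\cdot v_l|\le\chi,\qquad\max_j\sum_{l\ne j}\Gamma_{jl}^2\le\frac{4\alpha}d,\qquad\Gamma\succeq(1-o(1))I .
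$$
The first two bounds are standard \citep{vershynin}. For the third, condition on $v_j$. The variables $\min(\Gamma_{jl}^2,\chi^4)$ are independent with mean at most $3/d^2$, so Hoeffding's inequality and a union bound apply.

For the fourth, write $\Gamma=(1-1/d)I+\mathbf 1\mathbf 1^\top/d+F$, where $F$ has zero diagonal. Averaging over $v_2$ gives $\E_{v_2}[F_{12}F_{23}]=\frac2{d(d+2)}F_{13}$. In the expansion of $\E\operatorname{tr}F^4$, each closed walk on four distinct vertices therefore contributes $O(d^{-6})$. Each of the $O(k^3)$ other walks contributes at most $\E F_{12}^4=O(d^{-4})$. Hence $\E\operatorname{tr}F^4=o(1)$, and $\|F\|_\op=o(1)$ with probability $1-o(1)$.

Take $Q_j=\sum_l(\Gamma^{-1})_{jl}v_lv_l^\top$. Since $\Gamma^{-1}e_j=e_j-\Gamma^{-1}(\Gamma-I)e_j$, each column of the symmetric matrix $\Gamma^{-1}$ has $\ell_1$ norm at most $1+2\sqrt k\sqrt{4\alpha/d}\le5\alpha$. This gives (R1) with $\kappa=O(\alpha^2)$.

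For (R2), note that $I-\D$ is now the orthogonal projection onto the span of the $v_lv_l^\top$. Let $|\theta|=1$, let $\CC v_j$ be a nearest line, and write $\theta=\zeta v_j+w$ with $w\cdot v_j=0$ and $|w|=\rho$. The matrix $X=\theta\theta^\top-\zeta^2v_jv_j^\top$ satisfies $\D X=\D(\theta\theta^\top)$ and $|X|^2=\rho^2(2-\rho^2)\ge\rho^2$. Moreover
$$
|(I-\D)X|^2\le(1+o(1))\sum_l|v_l^\top Xv_l|^2=(1+o(1))\sum_{l\ne j}\big|2\zeta(v_l\cdot v_j)(v_l\cdot w)+(v_l\cdot w)^2\big|^2 .
$$
The squares of the first terms sum to at most $c\alpha\chi^2\rho^2=o(\rho^2)$. For the second terms, $|v_l\cdot w|\le\min(\rho,|\zeta|+\chi)\le2^{-1/2}+\chi$. At most $c\alpha\chi^{-1/2}$ indices have $|v_l\cdot w|>\chi^{1/4}\rho$. Their Gram matrix has norm at most $1+c\alpha\chi^{1/2}$, so they contribute at most $(1/2+o(1))\rho^2$ to $\sum_l|v_l\cdot w|^4$. The other indices contribute at most $c\alpha\chi^{1/2}\rho^4$. Therefore $|\D X|^2\ge(1/2-o(1))\rho^2$, uniformly in $\theta$.
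\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:relu}}]
Let $\gamma=\varepsilon/(c\kappa kM)$ for a large constant $c$. Call a unit vector $u\in\CC^d$ \emph{close} to $v_j$ if $|u\cdot v_j|\ge1-\gamma^2$. Then $|u\bar u^\top-v_jv_j^\top|\le2\gamma$. Pairing with $Q_j$ shows that $|v_jv_j^\top-v_lv_l^\top|\ge1/\kappa$ for $l\ne j$, so $u$ is close to at most one direction.

Let $T$ be an even integer, chosen below, and use input noise with $\nu=1-1/T$. By the formula in Section~\ref{sec:examples}, the $T$-th Hermite coefficient $\varrho_T$ of ReLU has modulus at least $T^{-5/4}/c$. Put
$$
U=\frac{g_T}{\nu^T\varrho_T}=\sum_i\beta_i\hat\theta_i^{\otimes T},\qquad\hat\theta_i=\theta_i/|\theta_i| .
$$
By Theorem~\ref{thm:stable}, $\sum_i|\beta_i|\le N$ for some $N=(TM)^{O(1)}(pd)^{O(p)}$ with $N\geq 1$, which does not depend on the accuracy of the run. Let $\omega=1/(8M^2N)$. Choose $T$ so that $(1-\gamma^2)^T\le\omega/(kM)$. A polynomially large $T$ suffices, because $\log(1/\omega)$ grows only logarithmically in $T$. Then choose the accuracy so that $|U-\sum_ja_jv_j^{\otimes T}|\le\omega$.

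Define the score of a unit vector $u$ as $|U\cdot u^{\otimes T}|=|\sum_i\beta_i(\hat\theta_i\cdot u)^T|$. If $u$ is close to no direction, its score is at most $2\omega$. If $u$ is close to $v_j$, its score is within $2\omega$ of $|a_j||u\cdot v_j|^T$. In particular, $v_j$ has score at least $3/(4M)$. So some neuron satisfies $|\hat\theta_i\cdot v_j|^T\ge3/(4MN)=6M\omega$. That neuron is close to $v_j$ and has score at least $4\omega$.

Keep the neurons with score above $3\omega$. Their matrices $u\bar u^\top$, with $u=\hat\theta_i$, form exactly $k$ clusters of diameter at most $4\gamma$, at mutual distance at least $1/\kappa-4\gamma$. Take one $u$ from each cluster, and let $\hat v_j$ be the top eigenvector of $\re(u\bar u^\top)$. Then $\hat v_j$ is within $O(\gamma)$ of $\pm v_j$.

Since $\relu(-s)=\relu(s)-s$, there is a vector $\ell$ with $|\ell|\le kM$ such that $\sum_ja_j\relu(\hat v_j\cdot x)+\ell\cdot x$ is within $O(kM\gamma)\le\varepsilon/2$ of $f$. Fit these $k+d$ coefficients by least squares in the ball of radius $2kM$, using samples without input noise. The coefficients of the quadratic objective have polynomial variance, so polynomially many samples give error at most $\varepsilon$ with probability $0.99$. The linear term is a difference of two ReLU neurons.
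\end{proof}

\end{document}
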